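# The price of adaptive sampling in safe learning: optimal confidence intervals for Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms need confidence intervals that remain valid when each experiment is chosen in view of earlier measurements. The usual intervals multiply the Gaussian process posterior standard deviation by a factor that can grow polynomially with the number $n$ of experiments. We determine the smallest factor that any estimator can guarantee for all sampling rules. We assume sub-Gaussian noise and a known norm bound in the reproducing kernel Hilbert space of a Matérn kernel with fixed smoothness $\nu$ and dimension $d$. Up to logarithms, the factor is $n^\theta$, where $\theta=0$ if $\nu\le1$ or $d=1$, and $1/\theta=4+4\nu/(d-1)+2\nu/(\nu-1)$ otherwise. Optimal intervals are obtained from local moment tests and a convex program. For $\nu\le1$, a Nadaraya-Watson estimator with a data-dependent bandwidth provides them in amortized logarithmic time. The lower bound holds for a deterministic sampling rule that is known to the estimator.

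## I. Introduction

An algorithm that tunes a controller on hardware should only try parameters that are safe with high probability. Methods such as SafeOpt [2], [3] achieve this through confidence intervals for the unknown constraints. The width of these intervals determines how much of the parameter space can be certified from a given set of experiments.

SafeOpt uses the Gaussian process (GP) posterior mean plus or minus $\beta_n\sigma_n(a)$, where $\sigma_n(a)$ is the posterior standard deviation at the parameter $a$. Baumann et al. [1], [4] proposed CoLSafe, which uses the much cheaper Nadaraya-Watson estimator. They observed smaller safe sets than with SafeOpt and suggested that tuning the bandwidth might reduce the gap. This raises two questions. Must intervals built from local statistics be more conservative than GP intervals? And how narrow can valid intervals be at all?

If the experiments are fixed in advance, a constant multiplier $\beta_n$ suffices at any given $a$ [5]. How fast it must grow under adaptive sampling was posed as an open problem in [6]. We answer this for Matérn kernels when the estimator may be chosen freely. For fixed smoothness $\nu$ and dimension $d$, a known norm bound, and sub-Gaussian noise, the optimal worst-case multiplier is $n^\theta$ up to logarithmic factors, where

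$$
\theta=\begin{cases}0,&\text{if }\nu\le1\text{ or }d=1,\\[2pt]
\left(4+\dfrac{4\nu}{d-1}+\dfrac{2\nu}{\nu-1}\right)^{-1},&\text{otherwise.}\end{cases}\tag{1}
$$

For the kernel and dimension of the robot experiment in [1], $\nu=3/2$ and $d=2$, the standard multiplier grows like $n^{1/5}$ in the worst case. The optimal one grows like $n^{1/16}$.

**Contributions.** Under these assumptions, we

- construct intervals that attain (1), are valid for all sampling rules, times, and parameters, and on no data set exceed the standard GP intervals by more than a logarithmic factor;
- show that, for $\nu\le1$, a Nadaraya-Watson estimator attains the multiplier $O(\sqrt{\log n})$ in amortized time $O(\log n)$ per update and evaluation;
- prove that no estimator has a smaller worst-case exponent, even if it knows the sampling rule.

**Related work.** Self-normalized bounds [7], [8] give a multiplier of order $\sqrt{\gamma_n}$, where $\gamma_n$ is the information gain. For Matérn kernels, this means the exponent $d/(4\nu+2d)$ [9]. Increasing the regularization with $n$, as in [10], yields $d/(4\nu+4d)$, the smallest earlier exponent we know of. The exponent (1) is strictly smaller for all $\nu$ and $d$.

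Lattimore [11] showed that the self-normalized bound for linear regression in continuous time cannot be improved in general. Hu and Simchi-Levi [12] obtain a sharp minimax width for online kernel regression, with a lower bound for a purpose-built additive Fourier kernel. These are the closest predecessors of our lower bound, but their hard instances are not Matérn problems. Partitions and local polynomials have been used to improve regret bounds for Matérn bandits [13], [14], which does not require a pointwise comparison with $\sigma_n$ on arbitrary designs.

Several of our tools are classical. The confidence set is a self-normalized version of Nemirovski's multiscale construction [15], [16]. Bounding widths through extremal functions follows Donoho [17]. Bandwidths that balance bias and local sample counts under martingale noise appear in [18]. Our counting argument is in the spirit of Yomdin's result that almost polynomial functions have small zero sets [19].

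## II. Problem setting

Policies are parameterized by $a\in\mathcal A=[0,1)^d$. As in [1], the goal is to maximize an unknown reward while every experiment satisfies unknown constraints $g_i(a)\ge0$, $i=1,\dots,q$. A nonempty set $S_0$ of safe parameters is given. We treat each unknown function separately and call it $h$.

Let $k$ be the Matérn kernel with smoothness $\nu>0$, a fixed length scale, and $k(a,a)=1$. Its reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R^d$, with norm $\|\cdot\|$, is the Sobolev space $H^r(\mathbb R^d)$ with $r=\nu+d/2$ and an equivalent norm [20, Ch. 10].

**Assumption 1.** We have $\|h\|\le B$ for a known $B>0$.

This is the regularity assumption behind the intervals of SafeOpt. Adopting it lets us compare all estimators on the same class.

**Assumption 2.** Experiment $t$ returns $y_t=h(a_t)+\omega_t$. For some filtration $(\mathcal F_t)$, the parameter $a_t$ is $\mathcal F_{t-1}$-measurable, $\omega_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{x\omega_t}\mid\mathcal F_{t-1}]\le e^{x^2\sigma^2/2}$ for all $x\in\mathbb R$ and a known $\sigma>0$.

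With $K_n=(k(a_t,a_{t'}))_{t,t'\le n}$ and $k_n(a)=(k(a_t,a))_{t\le n}$, define

$$
\sigma_n^2(a)=1-k_n(a)^\top(K_n+\sigma^2I)^{-1}k_n(a),\qquad \gamma_n=\tfrac12\log\det(I+\sigma^{-2}K_n).
$$

Write $\|v\|_n^2=\sum_{t\le n}v(a_t)^2$, and $\|v\|_{n,Q}^2$ for the same sum restricted to $a_t\in Q$. The posterior covariance is the reproducing kernel for the squared norm $\|v\|^2+\sigma^{-2}\|v\|_n^2$. Hence,

$$
\sigma_n(a)=\sup\{|v(a)|:\ \|v\|^2+\sigma^{-2}\|v\|_n^2\le1\}.\tag{2}
$$

The *optimal multiplier* $\beta_n^*(\delta)$ is the infimum of all $\beta$ with the following property. For every sampling rule and every $a\in\mathcal A$, some estimator $\mu$ satisfies

$$
\mathbb P\big[\,|\mu-h(a)|\le\beta\sigma_n(a)\big]\ge1-\delta
$$

whenever Assumptions 1 and 2 hold. The estimator may depend on the rule and on $a$.

Throughout, $\delta\in(0,1)$ and $\Lambda=\log(en/\delta)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\nu$, $d$, the length scale, $B$, and $\sigma$.

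## III. Safe learning algorithm

We first collect local properties of the functions and the noise. We then treat the Nadaraya-Watson estimator, extend the construction to arbitrary smoothness, and insert the intervals into a safe learning algorithm.

### A. Local bounds

Let $m=\lceil r\rceil-1$ and $p=\lceil\nu\rceil-1$. For a cube $Q$ with side $\lambda_Q$, let $E_Q(v)$ be the error of the best uniform approximation of $v$ on $Q$ by polynomials of degree at most $m$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. Set $\chi_{a,\lambda}=\chi((\cdot-a)/\lambda)$ and $W_\lambda(a)=a+[-\lambda,\lambda]^d$.

**Lemma 1.** Let $v\in\mathcal H$ and $0<\lambda\le1$.

(a) For any family of disjoint cubes, $\sum_Q\lambda_Q^{-2\nu}E_Q(v)^2\le C\|v\|^2$.

(b) The derivatives of $v$ up to order $p$ are continuous and bounded by $C\|v\|$. For $|\alpha|=p$ and $a'\in W_{2\lambda}(a)$,
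$$|\partial^\alpha v(a')-\partial^\alpha v(a)|\le C\|v\|\lambda^{\nu-p}\sqrt{\log(e/\lambda)}.$$

(c) $\|\chi_{a,\lambda}v\|\le C\big(\|v\|+\lambda^{-\nu}\sup_{W_\lambda(a)}|v|\big)$.

(d) If the $\chi_{z_j,\lambda}$ have disjoint supports, then $\|\sum_jx_j\chi_{z_j,\lambda}\|^2\le C\lambda^{-2\nu}\sum_jx_j^2$.

*Proof.* Let $|v|_{r,Q}$ be the Sobolev seminorm of order $r$ on $Q$, in the Slobodeckij sense if $r\notin\mathbb N$. On the unit cube, the $H^r$-distance of $v$ to the polynomials of degree at most $m$ is at most $C|v|_{r,Q}$ [21]. Sobolev embedding and scaling give $E_Q(v)\le C\lambda_Q^\nu|v|_{r,Q}$. The squared seminorms on disjoint cubes sum to at most $C\|v\|^2$, which proves (a).

Part (b) follows from Fourier inversion and the Cauchy-Schwarz inequality, because $p<\nu\le p+1$ and

$$
\int\frac{|\xi|^{2p}\min\{1,\lambda^2|\xi|^2\}}{(1+|\xi|^2)^r}\,\mathrm d\xi\le C\lambda^{2(\nu-p)}\log(e/\lambda).
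$$

For (c) and (d), the Fourier definition of the norm gives $\|u((\cdot-a)/\lambda)\|\le C\lambda^{-\nu}\|u\|$. With $\tilde v=v(a+\lambda\,\cdot)$ and $Q=(-1,1)^d$, we have $\|\chi\tilde v\|\le C(\|\tilde v\|_{L^2(Q)}+|\tilde v|_{r,Q})$ and $|\tilde v|_{r,Q}\le C\lambda^\nu\|v\|$. This proves (c). For (d), rescale to $\lambda=1$ and bound the norm by the $H^{\lceil r\rceil}$-norm, whose square is additive over disjoint supports. ∎

Let $J_n=\lceil\log_2(n)/(2\nu)\rceil$ and $\lambda_{\min}=2^{-J_n}$, so that $n\lambda_{\min}^{2\nu}\le1$. Let $\mathcal D_n$ be the set of half-open dyadic cubes in $\mathcal A$ with side at least $\lambda_{\min}$. We denote the number of experiments in a set $Q$ by $\kappa_n(Q)$.

For a dyadic cube $Q$, let $\phi_Q(a)\in\mathbb R^M$ list the monomials of degree at most $m$ in the coordinates that map $Q$ onto $[0,1)^d$. Set $\phi_Q=0$ outside $Q$. For $x\in\mathbb R^n$, define the seminorm

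$$
T_Q(x)=\Big\|\sum_{t\le n}\phi_Q(a_t)x_t\Big\|_{V_Q^{-1}},\qquad V_Q=I+\sum_{t\le n}\phi_Q(a_t)\phi_Q(a_t)^\top,
$$

where $\|w\|_V^2=w^\top Vw$. We apply $T_Q$ to a function through its values at $a_1,\dots,a_n$.

As in [1], each weight $\phi_Q(a_t)$ is determined before $\omega_t$ is drawn. Since $M$ does not depend on $n$, adaptivity costs only a logarithm on each cube.

**Lemma 2.** Under Assumption 2, with probability at least $1-\delta$, for all $n\ge1$ and $Q\in\mathcal D_n$,

$$
T_Q(\omega)\le b_n:=\sigma\sqrt{M\log(1+n)+2\log\big(2^{J_n(d+1)+1}/\delta\big)}\le C\sqrt\Lambda .
$$

*Proof.* For a fixed $Q$, [7, Thm. 1] states that $T_Q(\omega)^2\le\sigma^2(\log\det V_Q+2\log(1/\delta_Q))$ for all $n$, with probability at least $1-\delta_Q$. Since $|\phi_Q|^2\le M$, we have $\det V_Q\le(1+n)^M$. Choose $\delta_Q=\delta2^{-j(d+1)-1}$ for each of the $2^{jd}$ cubes with side $2^{-j}$. These numbers sum to $\delta$. ∎

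### B. Nadaraya-Watson estimator

For dyadic $\lambda\le1$, let $U_\lambda(a)$ be the union of the dyadic cube with side $\lambda$ that contains $a$ and its neighbors in $\mathcal A$. It consists of at most $3^d$ cubes, and

$$W_\lambda(a)\cap\mathcal A\subseteq U_\lambda(a)\subseteq W_{2\lambda}(a).$$

As the bandwidth at $a$, we choose the smallest dyadic $\lambda$ with $\kappa_n(U_\lambda(a))\lambda^{2\nu}\ge1$. It exists and lies in $[\lambda_{\min},1]$. With $\kappa=\kappa_n(U_\lambda(a))$, the estimate and its error bound are

$$
\mu_n(a)=\frac1\kappa\sum_{t:\,a_t\in U_\lambda(a)}y_t,\qquad
\Delta_n(a)=B\max_{a'\in W_{2\lambda}(a)}\sqrt{2-2k(a,a')}+\frac{b_n\sqrt{3^d(3^d+\kappa)}}{\kappa}.\tag{3}
$$

**Lemma 3.** Let $\nu\le1$ and let Assumptions 1 and 2 hold. On the event of Lemma 2, $|\mu_n(a)-h(a)|\le\Delta_n(a)$ for all $n$ and $a$. On every data set, $\Delta_n(a)\le C\sqrt\Lambda\,\sigma_n(a)$. Adding a measurement and evaluating (3) at one parameter each take amortized $O(\log n)$ operations.

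*Proof.* By the reproducing property, the first term of $\Delta_n(a)$ bounds the bias. One entry of $\phi_Q$ is the constant monomial, so the Cauchy-Schwarz inequality gives

$$\Big|\sum_{t:\,a_t\in Q}\omega_t\Big|\le b_n\sqrt{1+\kappa_n(Q)}.$$

Summing over the cubes of $U_\lambda(a)$ gives the second term.

Lemma 1(b) with $p=0$ and the inequality $\kappa\ge\lambda^{-2\nu}$ show that $\Delta_n(a)\le C\sqrt\Lambda\lambda^\nu$. Now consider $v=\chi_{a,\lambda/2}$. Lemma 1(d) gives $\|v\|\le C\lambda^{-\nu}$, and the minimality of $\lambda$ gives $\|v\|_n\le(\lambda/2)^{-\nu}$. Thus, $\sigma_n(a)\ge c\lambda^\nu$ by (2).

For the implementation, store the count and measurement sum of each nonempty cube in a tree. An update visits one cube per level, and an evaluation visits at most $3^d$. A new level is built from the stored data each time $n$ has grown by the factor $4^\nu$. ∎

### C. Arbitrary smoothness

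For $\nu>1$, local averages do not exploit all available smoothness. We therefore keep every function whose residuals pass all local tests:

$$
\mathcal C_n=\{f\in\mathcal H:\ \|f\|\le B,\ T_Q(y-f)\le b_n\ \text{for all }Q\in\mathcal D_n\},\qquad I_n(a)=\{f(a):f\in\mathcal C_n\}.\tag{4}
$$

The set $I_n(a)$ is an interval, and we assign it length zero if it is empty. Projecting $f$ onto the span of $k(\cdot,a),k(\cdot,a_1),\dots,k(\cdot,a_n)$ preserves all values that occur in (4) and does not increase the norm. Each endpoint is therefore given by a second-order cone program with $n+1$ variables and $O(n\log n)$ constraints. None of the unspecified constants $C$ enters this program.

We call $v$ *admissible* if $\|v\|\le2B$ and $T_Q(v)\le2b_n$ for all $Q\in\mathcal D_n$. The difference of two elements of $\mathcal C_n$ is admissible, so we must bound $|v(a)|$ for such $v$. We will cut $v$ off outside a window around $a$ and apply (2). This requires a bound on $v$ at the data points inside the window.

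For a given $v$, call a cube $Q$ *clear* if $\inf_Q|v|\ge4E_Q(v)$.

**Lemma 4.** If $v$ is admissible and $Q\in\mathcal D_n$, then

$$
\|v\|_{n,Q}\le C\sqrt\Lambda+2\sqrt{\kappa_n(Q)}\,E_Q(v).\tag{5}
$$

If $Q$ is clear or $\lambda_Q=\lambda_{\min}$, then $\|v\|_{n,Q}^2\le C\Lambda$.

*Proof.* Let $\pi=w^\top\phi_Q$ be a best approximation of $v$ on $Q$. By equivalence of norms on polynomials, $|w|\le C\sup_Q|\pi|\le C$. We have

$$
V_Qw=w+\sum_t\phi_Q(a_t)v(a_t)-\sum_t\phi_Q(a_t)(v-\pi)(a_t).
$$

The definition of $V_Q$ implies $T_Q(v-\pi)\le\|v-\pi\|_{n,Q}$. Taking $V_Q^{-1}$-norms thus gives

$$
\|\pi\|_{n,Q}\le\|w\|_{V_Q}\le|w|+2b_n+\|v-\pi\|_{n,Q}.
$$

Since $\|v-\pi\|_{n,Q}\le\sqrt{\kappa_n(Q)}E_Q(v)$, this proves (5).

If $Q$ is clear, the last term of (5) is at most $\|v\|_{n,Q}/2$ and can be absorbed on the left. If $\lambda_Q=\lambda_{\min}$, it is at most $C\sqrt n\lambda_{\min}^\nu\le C$ by Lemma 1(a). ∎

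A clear cube thus contributes only a logarithm, however many experiments it contains. We next count the other cubes. Where $v$ is large compared with its Taylor remainder, they are about as few as the cubes that meet a hypersurface. This produces the terms $d-1$ and $\nu-1$ in (1).

**Lemma 5.** There is a constant $C_0\ge\max\{1,2B\}$ with the following property. Let $\|v\|\le2B$, let $\lambda\in[\lambda_{\min},1]$ be dyadic, and suppose that $\sup_{W_\lambda(a)}|v|>P\lambda^\nu$ for some $P\ge C_0\sqrt\Lambda$. Then at least one of the following holds.

(i) All cubes with side $\lambda$ that form $U_\lambda(a)$ are clear.

(ii) We have $\nu>1$ and $\lambda^{\nu-1}\le C/P$. Moreover, for each dyadic $\lambda'\in[\lambda_{\min},\lambda]$, at most $C\Lambda(\lambda/\lambda')^{d-1}$ dyadic cubes with side $\lambda'$ in $U_\lambda(a)$ are not clear.

*Proof.* The constants $c$ and $C$ in this proof do not depend on $C_0$. Write $W=W_{2\lambda}(a)$.

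*Step 1: a dominant derivative.* For $0\le j\le p$, let $D_j=\lambda^j\max_{|\alpha|=j}|\partial^\alpha v(a)|$. Taylor's theorem and Lemma 1(b) give, for $|\alpha|=j$ and $a'\in W$,

$$
\lambda^j|\partial^\alpha v(a')-\partial^\alpha v(a)|\le C\Big(\sum_{j<i\le p}D_i+\sqrt\Lambda\lambda^\nu\Big).\tag{6}
$$

For large $C_0$, the case $j=0$ and the hypothesis imply $\max_iD_i\ge cP\lambda^\nu$.

Let $\Gamma\ge1$, and choose $j$ to maximize $\Gamma^jD_j$. Then $D_i\le D_j/\Gamma$ for $i>j$, and $D_j\ge c\Gamma^{-p}P\lambda^\nu$. The right-hand side of (6) is therefore at most

$$
C\big(\Gamma^{-1}+\Gamma^p/C_0\big)D_j .
$$

By fixing first $\Gamma$ and then $C_0$, we make this as small a multiple of $D_j$ as needed below. The required multiple depends only on $\nu$ and $d$. From now on, $\Gamma$ is absorbed into the constants.

If $j=0$, then $|v|\ge D_0/2\ge cP\lambda^\nu$ on $W$. Cubes with side $\lambda$ have $E_Q(v)\le C\lambda^\nu$, so (i) holds for large $C_0$.

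Suppose now that $j\ge1$, which implies $\nu>1$. By Lemma 1(b), $cP\lambda^\nu\le D_j\le C\lambda^j$. Hence, $\lambda^{\nu-1}\le\lambda^{\nu-j}\le C/P$.

*Step 2: the variation of $\log|v|$.* The directional derivative $\partial_u^jv(a)$ is a homogeneous polynomial in $u$. On the unit sphere, its maximal modulus is at least $c\lambda^{-j}D_j$ and its Lipschitz constant is at most $C\lambda^{-j}D_j$. Its modulus is thus at least half the maximum on a spherical cap whose radius depends only on $\nu$ and $d$. In this cap, choose $u_1,\dots,u_d$ such that $|x|\le C\sum_i|u_i^\top x|$ for all $x$. Step 1 gives

$$
|\partial_{u_i}^jv|\ge cP\lambda^{\nu-j}\quad\text{on }W,\qquad i=1,\dots,d.\tag{7}
$$

Define the Lipschitz function $F=\log\max\{|v|,\lambda_{\min}^\nu\}$. Its range has length at most $C\Lambda$. By (7) and Rolle's theorem, $|v|$ has at most $2j$ monotone pieces on any segment in $W$ parallel to $u_i$. The variation of $F$ on such a segment is therefore at most $C\Lambda$. Integrating over parallel lines and summing over $i$ yields

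$$
\int_W|\nabla F|\le C\Lambda\lambda^{d-1}.\tag{8}
$$

*Step 3: counting cubes.* Let $Q\subseteq U_\lambda(a)$ have side $\lambda'$, and put $\bar v=\sup_Q|v|$. A $j$-th finite difference along $u_1$ inside $Q$, together with (7) and $j<\nu$, gives

$$
\bar v\ge cP\lambda^{\nu-j}(\lambda')^j\ge cP(\lambda')^\nu .
$$

For large $C_0$, it follows that $E_Q(v)\le\bar v/100$ and $\lambda_{\min}^\nu\le\bar v/8$. The best polynomial approximation is bounded by $2\bar v$ on $Q$, so its gradient there is at most $C\bar v/\lambda'$. Consequently,

$$
|v(a')-v(a'')|\le\bar v/50+C\bar v\,|a'-a''|/\lambda'\qquad\text{for }a',a''\in Q.
$$

If $Q$ is not clear, it contains a point with $|v|<\bar v/25$. It then contains two subcubes with side $c\lambda'$ such that $|v|\le\bar v/8$ on one and $|v|\ge\bar v/2$ on the other. The values of $F$ on these subcubes differ by at least $\log4$.

Let $\bar F$ be the mean of $F$ on $Q$. The Poincaré inequality gives

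$$
c(\lambda')^d\le\int_Q|F-\bar F|\le C\lambda'\int_Q|\nabla F|.
$$

Summing over the cubes that are not clear and using (8) proves (ii). ∎

We can now bound the length of the intervals.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, we have $h(a)\in I_n(a)$ for all $n\ge1$ and $a\in\mathcal A$. On every data set, the length of $I_n(a)$ is at most $\beta_n\sigma_n(a)$, where

$$
\beta_n=C\min\big\{\Lambda^{3/2}n^\theta,\ \Lambda\sqrt{1+\gamma_n}\big\}.\tag{9}
$$

*Proof.* On the event of Lemma 2, $h\in\mathcal C_n$ for all $n$. It remains to prove $|v(a)|\le\beta_n\sigma_n(a)$ for admissible $v$.

*Choice of the window.* Applying (2) to $\chi_{a,\lambda}v$ and using Lemma 1(c), we obtain, for every dyadic $\lambda\le1$,

$$
|v(a)|\le C\sigma_n(a)\Big(1+\lambda^{-\nu}\sup_{W_\lambda(a)}|v|+\|v\|_{n,W_\lambda(a)}\Big).\tag{10}
$$

Set $P=C_0\sqrt\Lambda\,n^\theta$ and $G=n^{2\theta}$. Suppose first that $\sup_{W_\lambda(a)}|v|\le P\lambda^\nu$ for $\lambda=\lambda_{\min}$. Then $\|v\|_{n,W_\lambda(a)}\le P$, and (10) gives $|v(a)|\le CP\sigma_n(a)$.

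Otherwise, let $\lambda\le1$ be the largest dyadic number with $\sup_{W_\lambda(a)}|v|>P\lambda^\nu$. Since $|v|\le2B\le P$, we have $\lambda<1$. Maximality then gives $\sup_{W_\lambda(a)}|v|\le P(2\lambda)^\nu$. By (10), the first bound in (9) follows once we show

$$
\|v\|_{n,U_\lambda(a)}^2\le C\Lambda^3G.\tag{11}
$$

*Proof of (11).* In case (i) of Lemma 5, this is immediate from Lemma 4. In case (ii), set $\lambda_*=\lambda G^{-1/(d-1)}$ if $d\ge2$, and $\lambda_*=0$ if $d=1$. Start from the cubes that form $U_\lambda(a)$. Recursively split a cube $Q$ with $\lambda_Q>\lambda_{\min}$ into its $2^d$ children if

- $Q$ is not clear and $\lambda_Q>\lambda_*$, or
- $\kappa_n(Q)>n/G$.

At each level, the first condition holds for at most $C\Lambda G$ cubes by Lemma 5, and the second for at most $G$ cubes. There are at most $C\Lambda$ levels, so the final partition has at most $C\Lambda^2G$ cubes.

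Every final cube is clear, or has side $\lambda_{\min}$, or satisfies both $\lambda_Q\le\lambda_*$ and $\kappa_n(Q)\le n/G$. Lemmas 4 and 1(a) thus give

$$
\|v\|_{n,U_\lambda(a)}^2\le C\Lambda^3G+C\frac nG\lambda_*^{2\nu}\sum_Q\lambda_Q^{-2\nu}E_Q(v)^2\le C\Lambda^3G+C\frac nG\lambda_*^{2\nu}.
$$

For $d=1$, the last term vanishes. For $d\ge2$, Lemma 5 gives $\lambda\le Cn^{-\theta/(\nu-1)}$, and (1) yields

$$
\lambda_*^{2\nu}\le Cn^{-\theta\left(\frac{2\nu}{\nu-1}+\frac{4\nu}{d-1}\right)}=Cn^{4\theta-1}=CG^2/n .
$$

This proves (11).

*The second bound in (9).* Start instead from $\mathcal A$, and split $Q$ whenever $\kappa_n(Q)\lambda_Q^{2\nu}>1$. This process stays in $\mathcal D_n$.

Suppose that $N$ cubes with side $\lambda$ are split. Among the bumps $\chi_{z,\lambda}$ at their centers $z$, at least $2^{-d}N$ have disjoint supports. By Lemma 1(d), every $u$ in the span of those bumps satisfies $\|u\|_n^2\ge c\|u\|^2$. By the min-max principle, $K_n$ has at least $2^{-d}N$ eigenvalues of size at least $c$. Hence, $N\le C\gamma_n$.

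The final partition therefore has at most $C\Lambda(1+\gamma_n)$ cubes, each with $\kappa_n(Q)\le\lambda_Q^{-2\nu}$. Lemmas 4 and 1(a) give $\|v\|_n^2\le C\Lambda^2(1+\gamma_n)$. Applying (2) to $v$ completes the proof. ∎

### D. The algorithm

The intervals can be combined with any rule for selecting experiments from the safe set.

> **Algorithm 1.** Input: $S_0$, $k$, $B$, $\sigma$, $\delta$. For $n=1,2,\dots$:
> 1. Select any $a_n\in S_{n-1}$ and run the experiment.
> 2. Let $l_n(a,i)$ be the lower endpoint of (4) for the constraint $g_i$, or $-\infty$ if the interval is empty.
> 3. Set $S_n=S_{n-1}\cup\{a:\ l_n(a,i)\ge0\text{ for all }i\}$.

**Corollary 1.** Let Assumptions 1 and 2 hold for each constraint. With probability at least $1-q\delta$, all experiments of Algorithm 1 are safe and, for all $n\ge1$,

$$
S_n\supseteq\{a\in\mathcal A:\ g_i(a)\ge\beta_n\sigma_n(a)\text{ for all }i\}.
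$$

For $\nu\le1$, the same holds with the intervals (3) and $\beta_n=C\sqrt\Lambda$.

*Proof.* By Theorem 1 or Lemma 3 and a union bound, $g_i(a)-\beta_n\sigma_n(a)\le l_n(a,i)\le g_i(a)$ for all $n$, $a$, and $i$. The second inequality gives safety, and the first gives the inclusion. ∎

## IV. Lower bound

We now show that the margin $n^\theta\sigma_n(a)$ is necessary in the worst case. We place many experiments close to a hyperplane. Had their locations been fixed in advance, they would determine the slope across the hyperplane accurately. The following three measurements hide even the sign $s$ of that slope.

**Lemma 6.** Let $x,\xi_1,\xi_2,\xi_3$ be independent standard Gaussian variables, let $s\in\{-1,1\}$, and set

$$
Y_1=x+\xi_1,\qquad Y_2=s(x-Y_1/2)+\xi_2,\qquad Y_3=x-sY_2/3+\xi_3 .
$$

Then the distribution of $(Y_1,Y_2,Y_3)$ does not depend on $s$.

*Proof.* The variable $X=x-Y_1/2=(x-\xi_1)/2$ has variance $1/2$ and is independent of $Y_1$. We have

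$$
Y_2=sX+\xi_2,\qquad Y_3-Y_1/2=\tfrac23X-\tfrac s3\xi_2+\xi_3 .
$$

The covariance of these two variables is $s/3-s/3=0$. Thus, $Y_1$, $Y_2$, and $Y_3-Y_1/2$ are independent centered Gaussian variables with variances $2$, $3/2$, and $4/3$. ∎

**Theorem 2.** Let $\nu>1$ and $d\ge2$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For all large $n$, there are a deterministic sampling rule and a parameter $a^*\in\mathcal A$ with the following property. Let $l$ be any statistic such that, under this rule,

$$\mathbb P[l\le h(a^*)]\ge1-\delta\qquad\text{whenever }\|h\|\le B.$$

Then there is an $h$ with $\|h\|\le B$ for which, with probability at least $1-\delta-o(1)$,

$$
h(a_t)>0\ \text{ for all }t\le n,\qquad h(a^*)\ge c\,n^\theta\sigma_n(a^*),\qquad l<0 .
$$

The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $l$ and $\delta$.

*Proof.* Shift the coordinates so that the center of $\mathcal A$ is the origin, and let $e_1,\dots,e_d$ be the coordinate vectors.

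*Step 1: scales.* For a small constant $c_0$, set

$$
N=\lfloor c_0n^{2\theta/(d-1)}\rfloor,\quad G=N^{d-1},\quad\lambda=G^{-\frac1{2(\nu-1)}},\quad\rho=\frac\lambda{4N},\quad R=\Big\lfloor\frac n{3G}\Big\rfloor,\quad\varepsilon=\frac\sigma{\sqrt R}.
$$

Then $\lambda^{\nu-1}=G^{-1/2}$. By (1),

$$
G\varepsilon^2\rho^{-2\nu}\le\frac Cn\,G^{2+\frac\nu{\nu-1}+\frac{2\nu}{d-1}}=\frac Cn\,G^{\frac1{2\theta}}\le Cc_0^{\frac{d-1}{2\theta}}.\tag{12}
$$

In particular, $\varepsilon\le C\rho^\nu G^{-1/2}\le C\lambda^\nu G^{-1/2}$.

*Step 2: functions.* Let $z_1=0,z_2,\dots,z_G$ be the points of the grid $4\rho\{0,\dots,N-1\}^{d-1}\times\{0\}$, and let $z_j'=z_j+2\rho e_1$. The bumps of width $\rho$ at these $2G$ sites have disjoint supports. For $s\in\{-1,1\}$ and $x\in\mathbb R^G$, define

$$
h_{s,x}(a)=\tau\Big(s\,e_d^\top a+\frac{\lambda^\nu}2\Big)\chi(a)+\varepsilon\sum_{j=1}^Gx_j\big(\chi_{z_j,\rho}(a)+s\chi_{z_j',\rho}(a)\big).
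$$

Fix the constant $\tau>0$ so that the first term has norm at most $B/2$ for all $\lambda\le1$. By Lemma 1(d) and (12), we can fix $c_0$ so that $\|h_{s,x}\|\le B$ whenever $|x|^2\le2G$. The target parameter is $a^*=\lambda^\nu e_d$.

*Step 3: the sampling rule.* To *measure at a site $z$ with lift $u$*, first clip $u$ to $[-G^{1/4},G^{1/4}]$. Then run $R$ experiments at $z+(\varepsilon u/\tau)e_d$, subtract $\tau\lambda^\nu/2$ from their mean, and divide by $\varepsilon$.

For large $n$, the height $\varepsilon|u|/\tau$ is at most $\min\{\rho/2,\lambda^\nu\}$. The result is therefore standard Gaussian noise plus $x_j+su$ at $z_j$, and standard Gaussian noise plus $s(x_j+u)$ at $z_j'$.

For each $j=1,\dots,G$, the rule measures

1. at $z_j$ with lift $0$, obtaining $Y_{j1}$;
2. at $z_j'$ with lift $-Y_{j1}/2$, obtaining $Y_{j2}$;
3. at $z_j$ with lift $-Y_{j2}/3$, obtaining $Y_{j3}$.

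It spends the remaining experiments at $-2\rho e_1$, where every $h_{s,x}$ equals $\tau\lambda^\nu/2$. The rule depends on neither $s$ nor $x$.

*Step 4: the data hide $s$.* Draw $x\sim\mathcal N(0,I)$. Define ideal triples $(Y_{j1},Y_{j2},Y_{j3})$ by the equations of Lemma 6, using $x_j$ and the normalized noise means of the three blocks. They coincide with the observed triples unless clipping occurs.

Without clipping, the full data are a fixed function of the triples, the deviations of the noise from its block means, and the noise of the remaining experiments. The last two are independent of the triples, and their law does not involve $s$. We call the result of applying this function to the ideal triples the *ideal data*. By Lemma 6, its distribution is the same for both signs.

Let $\Omega$ be the event that

- $|x|^2\le2G$ and $\sum_jY_{j2}^2\le2G$;
- $|x_j|,|Y_{j1}|,|Y_{j2}|\le G^{1/4}$ for all $j$;
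- $\sum_jY_{j2}^2\,\pi(z_j)^2\ge c_1G\,\pi(0)^2$ for every polynomial $\pi$ of degree at most $m$.

For a small constant $c_1$, we have $\mathbb P[\Omega]\to1$ for either sign. The first two conditions follow from Chebyshev's inequality and Gaussian tail bounds. For the third, let $\psi$ list the monomials of degree at most $m$ in the first $d-1$ coordinates. By Chebyshev's inequality and convergence of Riemann sums,

$$
\frac1G\sum_jY_{j2}^2\,\psi(z_j/\lambda)\psi(z_j/\lambda)^\top\ \longrightarrow\ \frac32\int_{[0,1]^{d-1}}\psi\psi^\top
$$

in probability, and the limit is positive definite.

On $\Omega$, the actual and ideal data agree. Since $\varepsilon G^{1/4}=o(\lambda^\nu)$, we also have on $\Omega$, for large $n$,

$$
h_{s,x}(a_t)\ge\tfrac12\tau\lambda^\nu-2\varepsilon G^{1/4}>0,\qquad h_{-1,x}(a^*)<0,\qquad h_{1,x}(a^*)\ge\tau\lambda^\nu.\tag{13}
$$

*Step 5: the posterior standard deviation is small.* Assume $\Omega$, and let $\|v\|^2+\sigma^{-2}\|v\|_n^2\le1$. With $\zeta_j=-\varepsilon Y_{j2}/(3\tau)$, the first and third blocks give

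$$
\sum_j\big(v(z_j)^2+v(z_j+\zeta_je_d)^2\big)\le\sigma^2/R=\varepsilon^2.\tag{14}
$$

Apply Lemma 1(a), with $\nu-1$ in place of $\nu$, to $\partial_dv\in H^{r-1}(\mathbb R^d)$. It yields a polynomial $\pi$ of degree at most $m$ with $|\partial_dv-\pi|\le C\lambda^{\nu-1}$ on $[0,\lambda]^d$.

By Lemma 1(b), $\partial_dv$ is Hölder continuous with constant $C$ and exponent $(\nu-1)/\nu<\min\{1,\nu-1\}$. It thus changes by at most $C\lambda^{\nu-1}$ over a distance $\lambda^\nu$. Therefore,

$$
|v(z_j+\zeta e_d)-v(z_j)-\zeta\pi(z_j)|\le C|\zeta|G^{-1/2}\qquad\text{for }|\zeta|\le\lambda^\nu.\tag{15}
$$

Combining (14), (15), and the definition of $\Omega$, we obtain

$$
c\,\varepsilon^2G\,\pi(0)^2\le\sum_j\zeta_j^2\pi(z_j)^2\le C\varepsilon^2+\frac CG\sum_j\zeta_j^2\le C\varepsilon^2 .
$$

Hence, $|\pi(0)|\le CG^{-1/2}$. Using (15) with $j=1$ and $\zeta=\lambda^\nu$ now gives

$$|v(a^*)|\le\varepsilon+C\lambda^\nu G^{-1/2}\le C\lambda^\nu G^{-1/2}.$$

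By (2), it follows that

$$
\sigma_n(a^*)\le C\lambda^\nu n^{-\theta}\qquad\text{on }\Omega.\tag{16}
$$

*Step 6: conclusion.* For $s=-1$, the validity of $l$ and (13) show that $l<0$ on the ideal data with probability at least $1-\delta-o(1)$. By Step 4, the same is true for $s=1$.

For $s=1$, the event $\Omega\cap\{l<0\}$ thus has probability at least $1-\delta-o(1)$. By averaging, this also holds for some fixed $x$ with $|x|^2\le2G$. For $h=h_{1,x}$, the claims follow from (13) and (16). ∎

Together, the two theorems determine the optimal multiplier.

**Theorem 3.** For all $\nu>0$, $d\ge1$, $\delta\in(0,1/2)$, and sufficiently large $n$,

$$
c\,n^\theta\le\beta_n^*(\delta)\le C\,n^\theta\log^{3/2}(en/\delta).
$$

*Proof.* For the upper bound, take the midpoint of $I_n(a)$ and apply Theorem 1.

For the lower bound with $\theta>0$, suppose that $\mu$ attains the multiplier $\beta$ at $a^*$ under the rule of Theorem 2. Apply that theorem to $l=\mu-\beta\sigma_n(a^*)$. With probability at least $1-2\delta-o(1)>0$,

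$$
c\,n^\theta\sigma_n(a^*)\le h(a^*)\le l+2\beta\sigma_n(a^*)<2\beta\sigma_n(a^*).
$$

For $\theta=0$, run all experiments at one point $a'\neq a$. Choose $v$ with $\|v\|\le B$, $v(a')=0$, and $v(a)>0$. The functions $v$ and $-v$ produce identically distributed data, so with positive probability the interval must cover both $v(a)$ and $-v(a)$. Since $\sigma_n(a)\le1$, this forces $\beta\ge v(a)$. ∎

## V. Comparison

The table lists the worst-case growth of the multiplier of $\sigma_n(a)$, omitting logarithms.

| $(\nu,d)$ | Standard GP bound [8], [9] | Increased regularization [10] | Optimal (Theorem 3) |
|---|---|---|---|
| $(1/2,\,2)$ | $n^{1/3}$ | $n^{1/5}$ | $1$ |
| $(3/2,\,1)$ | $n^{1/8}$ | $n^{1/10}$ | $1$ |
| $(3/2,\,2)$ | $n^{1/5}$ | $n^{1/7}$ | $n^{1/16}$ |
| $(3/2,\,3)$ | $n^{1/4}$ | $n^{1/6}$ | $n^{1/13}$ |
| $(5/2,\,2)$ | $n^{1/7}$ | $n^{1/9}$ | $n^{3/52}$ |

For $\nu\le1$, the trade-off between computation and conservatism observed in [1] disappears up to a logarithmic factor, since the Nadaraya-Watson intervals (3) are both cheap and optimal. For $\nu>1$ and $d\ge2$, a constant or logarithmic multiplier cannot be valid for all sampling rules, whatever the estimator.

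These statements concern rates in fixed dimension. We have not optimized the constants or tested the intervals numerically. The lower bound concerns the worst sampling rule, so a particular rule, such as that of SafeOpt, may admit a smaller multiplier.

## VI. Conclusions

For Matérn kernels with a known norm bound and sub-Gaussian noise, we have determined up to logarithms how much adaptive sampling can force confidence intervals to widen. The price is at most polylogarithmic exactly when $\nu\le1$ or $d=1$. In all other cases, it is the power (1). Self-normalized local statistics, the tool behind CoLSafe, attain this rate when they are combined across bandwidths and polynomial degrees.

For $\nu>1$, our intervals require a convex program. Whether the optimal exponent can then also be reached in logarithmic time per evaluation remains open, as does the exact logarithmic factor in Theorem 3.
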